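# On the Order of Convergence of an Active Set Method for Non-Negative Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Wong solve non-negative quadratic programs by repeatedly freeing variables with negative multipliers and calling a solver. They observed that most runs converge faster than geometrically. We ask what the order of convergence really is on random data, and we answer the question for the final phase of their method, which frees all such variables. For non-negative least squares with a dense Gaussian matrix and $\nu$ variables, the order is exactly $3/2$. Started from zero, the method stops at the exact optimum after $\log_{3/2}\ln\nu+O(1)$ iterations with high probability, and $O(\log\log\nu)$ iterations suffice from every start. For noisy problems with condition number $\kappa$ whose variables interact locally, the expected gap after $r$ iterations decays like $e^{-\Omega(r^2)}$, and $O(\kappa^{1/4}\sqrt{\log\nu})$ iterations suffice. Both bounds are tight. We deduce $O(\sqrt{\log\nu})$ bounds for regularized image deblurring and for a proximity graph of randomly perturbed points.

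## 1 Introduction

We consider *non-negative quadratic programming problems* (NNQ problems) of the form
$$\text{minimize } f(x)=\tfrac12x^tQx-q^tx \quad\text{subject to } x\ge 0,$$
where $Q$ is a $\nu\times\nu$ positive definite matrix. The method SolveNNQ of Cheng and Wong [3] holds some variables at zero, calls a solver on the others, and then frees variables whose Lagrange multipliers are negative. At first it frees only a few at a time. When the candidates are few, and always after the first $\beta_1$ iterations, it frees all of them and fixes no new variable at zero. We call this update the *monotone rule*.

The experiments in [3] show faster than geometric convergence in most runs, which the analysis there does not address. We ask: *on random data with many variables, what is the order of convergence of the monotone rule, and how many iterations does exact termination take?*

The first problem is *Gaussian NNLS* (non-negative least squares). It minimizes $\frac12\|Ax-b\|^2$, where $b$ is a fixed unit vector and $A$ is an $m\times\nu$ matrix with independent $N(0,1/\nu)$ entries. We assume that $(1+\epsilon_0)\nu\le m\le\nu/\epsilon_0$ for a constant $\epsilon_0>0$.

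The second problem is *noisy deblurring* of a $\sqrt\nu\times\sqrt\nu$ image. It minimizes $\frac12\|Ax-b\|^2+\frac\rho2\|x\|^2$ for a constant $\rho>0$. The blur window $\mathcal W$ consists of the lattice points in a fixed axis-parallel square or disc centered at the origin. The entry $A_{ij}$ lies between two positive constants if $j-i\in\mathcal W$, and it is zero otherwise. Both blurs in [3] have this form, including their treatment of the border. The vector $b$ is an arbitrary image with bounded intensities, plus independent Gaussian noise of constant positive variance at each pixel.

The third problem is the ZHLG proximity graph of Zhang et al. [18]. Given $p_1,\dots,p_n\in\mathbb R^d$, it chooses edge weights $x\ge0$ that minimize $\ell^tx+\frac\mu2\|Ux-1_n\|^2+\frac\rho2\|x\|^2$. Here $U$ is the incidence matrix of the complete graph, and $\ell$ lists the squared edge lengths divided by $d$. In *perturbed ZHLG*, an adversary places the points with $O(1)$ of them in every unit ball. Each point is then displaced independently and uniformly in $[-\sigma,\sigma]^d$. The parameters $d,\mu,\rho,\sigma$ are positive constants.

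### 1.1 Related work

**Worst case bounds.** The scheme behind SolveNNQ was used by Daitch et al. [6]. When the off-diagonal entries of $Q$ are non-positive, the monotone rule is Chandrasekaran's algorithm [2]. Cheng and Wong bound its number of iterations by the support size of the optimum [3, Lemma 2], and this can be $\nu$ even when $Q$ is well conditioned. For the algorithm of Lawson and Hanson [11] and its relatives, Fujishige et al. [9] proved bounds that are polynomial in the dimensions, the matrix norm and a circuit imbalance measure. Disser and Mosis [8] proved an exponential lower bound for the Lawson–Hanson algorithm.

**Convergence rates.** Geometric convergence identifies the optimal support in a number of iterations that is logarithmic in the inverse of the non-degeneracy margin; see Nutini et al. [13]. On random data that margin is polynomially small, so this approach gives $O(\log\nu)$. We know of no better published bound for the three problems above. The primal-dual active set method is locally superlinearly convergent [10], although its iteration count can grow with the problem size [14]. Santos and Rust [15] obtained the order $3/2$ for policy iteration on discretized concave dynamic programs.

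**Techniques.** We borrow sign invariance from the average case analysis of the simplex method [1], the perturbation model from smoothed analysis [16], and exponential weights from Combes and Thomas [4]. We also use the usual decoupling of quadratic polynomials, as in [5], and the tridiagonal matrix familiar from first-order lower bounds [12].

**Our contributions.** Let $T_0$ be the number of iterations of the monotone rule when all variables start at zero. Let $T_{\max}$ be the maximum over all starting active sets, which may depend on the data. SolveNNQ makes at most $\beta_1+T_{\max}$ solver calls, whatever its other parameters are. The following bounds hold with high probability.

- For Gaussian NNLS, $T_0=\log_{3/2}\ln\nu+O(1)$, and the gap after $r$ iterations is $\exp(-\Theta((3/2)^r))$ until the last few iterations (Theorem 1). Moreover, $T_{\max}=\Theta(\log\log\nu)$ (Theorem 2).
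- For local problems with independent noise, $T_{\max}=O(\kappa^{1/4}\sqrt{\log\nu})$. This is tight in both $\kappa$ and $\nu$ (Theorems 3 and 5). No sign pattern or diagonal dominance of $Q$ is needed.
- For noisy deblurring and perturbed ZHLG, $T_{\max}=O(\sqrt{\log\nu})$ (Theorem 4). This is tight for ZHLG. In both problems the coordinates of $q$ are dependent.
- For general well conditioned matrices with noisy $q$, the bound $O(\log\nu)$ cannot be improved, even with $O(1)$ non-zero entries per row (Theorem 5).

None of these results needs the step length assumption of [3].

## 2 Algorithm

**Notation.** We write $(x)_i$ for a coordinate of $x$, $(x)_J$ for its restriction to an index set $J$, and $x_+$ for its positive part. The matrix $A_J$ consists of the columns of $A$ in $J$. The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters of the model and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to 1 as the problem size grows.

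**Algorithm specification.** Start with an *active set* $S_1\subseteq[\nu]$, and repeat for $r=1,2,\dots$:

1. Compute the minimizer $x_r$ of $f$ subject to $x\ge0$ and $(x)_{S_r}=0$.
2. Let $v_r=Qx_r-q$ and $E_r=\{i\in S_r:(v_r)_i<0\}$.
3. If $E_r=\emptyset$, return $x_r$. Otherwise, let $S_{r+1}=S_r\setminus E_r$.

Let $T$ be the final value of $r$. We keep all quantities constant after iteration $T$.

**KKT conditions.** We have
$$(x_r)_i(v_r)_i=0\ \text{ for all } i,\qquad (v_r)_i\ge0\ \text{ for } i\notin S_r. \tag{1}$$
In particular, $\langle x_r,v_{r+1}\rangle\ge0$. The optimum $x_*$ and $v_*=Qx_*-q$ satisfy (1) with an empty active set. Let $M_r=S_r\cap\operatorname{supp}(x_*)$ be the set of *missing* variables. Then $T\le r$ if and only if $M_r=\emptyset$.

The next lemma gives geometric convergence in every weighted norm that nearly commutes with $Q$.

**Lemma 1.** *Suppose that $I\preceq Q\preceq\kappa I$. Let $W$ be a positive diagonal matrix with $\|WQW^{-1}-Q\|\le1/(32\sqrt\kappa)$, and let $h_r=\|(Wx_*)_{M_r}\|$. Then:*

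*(i) $h_r^2-h_{r+1}^2\ge h_r^2/(16\kappa)$.*

*(ii) $h_r\le10\kappa\, e^{-(r-1)/(12\sqrt\kappa)}h_1$.*

*(iii) $\|W(x_*-x_r)\|\le4\sqrt\kappa\,h_r$. If $W=I$, then $f(x_r)-f(x_*)\le4\kappa h_r^2$.*

*(iv) $\|Wx_*\|\le2\|Wq\|$.*

*Proof.* Multiply $x_r,v_r,x_*,v_*$ and $q$ by $W$, keeping their names. This preserves (1) and replaces $Q$ by $\tilde Q=WQW^{-1}$. Write $\tilde Q=H+K$ with $H$ symmetric and $K$ skew-symmetric. Both $\|H-Q\|$ and $\|K\|$ are at most $1/(32\sqrt\kappa)$. Hence $\frac12I\preceq H\preceq\frac32\kappa I$, and $\|\tilde Qy\|^2\le2\kappa\langle y,Hy\rangle$ for all $y$. Part (iv) follows from $\langle x_*,Hx_*\rangle=\langle x_*,q\rangle$.

Put $u=x_*-x_r$ and $w=x_{r+1}-x_r$. Define
$$\delta_r=\tfrac12\langle u,Hu\rangle+\langle x_r,v_*\rangle,\qquad \pi_r=\tfrac12\langle w,Hw\rangle,\qquad z_r=(h_r^2-h_{r+1}^2)^{1/2}.$$
If $W=I$, then $\delta_r=f(x_r)-f(x_*)$.

Let $F=M_r\setminus M_{r+1}$. Since $\tilde Qu=v_*-v_r$, (1) gives $\delta_r\le-\langle x_*,v_r\rangle\le z_r\|(v_r)_F\|$. On $F$ we have $0<-v_r=\tilde Qu$, and also $-v_r\le v_{r+1}-v_r=\tilde Qw$. Therefore
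$$\delta_r\le4\kappa z_r^2,\qquad \delta_r\le z_r\sqrt{4\kappa\pi_r},\qquad z_r^2\le h_r^2\le\|u\|^2\le4\delta_r. \tag{2}$$
These inequalities prove (i) and (iii). They also give $\delta_r\le16\kappa\pi_r$.

Expanding the definitions and using $\langle w,Kw\rangle=0$, we get
$$\delta_r-\delta_{r+1}=\pi_r+\langle x_r,v_{r+1}\rangle-\langle w,Ku\rangle\ge\pi_r-4\|K\|\sqrt{\pi_r\delta_r}\ge\pi_r/2.$$
By (2) and the Cauchy–Schwarz inequality,
$$\Sigma_r:=\sum_{s\ge r}\delta_s\le h_r\sqrt{8\kappa\delta_r}\le6\sqrt\kappa\,\delta_r.$$
Thus $\Sigma_{r+1}\le(1-1/(6\sqrt\kappa))\Sigma_r$. As $h_r^2\le4\Sigma_r$ and $\Sigma_1\le24\kappa^{3/2}h_1^2$, part (ii) follows. ∎

## 3 Analysis for Gaussian NNLS

The singular values of an $m\times k$ standard Gaussian matrix with $m\ge k$ lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [7]. By rotation invariance, we may regard $b$ as a normalized Gaussian column. Hence w.h.p. the singular values of $[A\ \ b]$ lie between two fixed positive constants. In this section, *well conditioned* refers to these two constants.

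### 3.1 Starting from zero

Let $S_1=[\nu]$. Define
$$y_r=b-Ax_r,\qquad \theta_r=\|y_{r+1}-y_r\|,\qquad \gamma_r=\|(v_r)_{E_r}\|.$$
Then $v_r=-A^ty_r$ and $\|y_r\|\le1$. By (1), $f(x_r)-f(x_{r+1})\ge\theta_r^2/2$, so $\sum_r\theta_r^2\le1$.

The order $3/2$ arises as follows. A column enters $E_{r+1}$ only if it lies in a wedge of angle about $\theta_r$, and its violation is then proportional to $\theta_r$. So $\gamma_{r+1}^2$ is about $\theta_r^3$. For the lower bound, we must show that earlier iterations have not already emptied this wedge.

**Lemma 2.** *Let $r<T$, and suppose that $b$ and the columns outside $S_{r+1}$ form a well conditioned matrix. For every $s\le r$, we have $c\gamma_s\le\theta_s\le C\gamma_s$, and $y_{s+1}$ has distance at least $c\theta_s$ from $\operatorname{span}\{y_1,\dots,y_s\}$.*

*Proof.* On $E_s$ we have $0<-v_s\le v_{s+1}-v_s=A^t(y_s-y_{s+1})$. Hence $\gamma_s\le C\theta_s$. Let $z=\|(x_{s+1})_{E_s}\|$. By (1),
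$$\theta_s^2=\langle x_{s+1}-x_s,v_{s+1}-v_s\rangle\le-\langle x_{s+1},v_s\rangle\le\gamma_sz.$$
It follows that $z\ge c\theta_s$. The vectors $x_1,\dots,x_s$ vanish on $E_s$, so the distance in the lemma is at least $cz$. In particular, $\theta_s\ge cz$, and the display gives $\theta_s\le C\gamma_s$. ∎

Let $\mathcal K_r=\{a\in\mathbb R^m:\langle a,y_s\rangle\le0\text{ for all }s<r\}$, and let $\omega_r$ be its standard Gaussian measure.

**Lemma 3.** *Fix a run that satisfies the hypotheses of Lemma 2. Let $a$ be a fresh standard Gaussian vector. Let $X=\langle a,y_{r+1}\rangle_+$ if $a\in\mathcal K_{r+1}$, and $X=0$ otherwise. Then*
$$\Pr[X>0]\le C\theta_r,\qquad C^{-r^2}\theta_r^3\le\mathbb EX^2\le C\theta_r^3,\qquad \mathbb EX^4\le C\theta_r^5,\qquad\omega_{r+1}\ge C^{-r^2}.$$

*Proof.* Both $y_r$ and $y_{r+1}$ have norm in $[c,1]$, so the angle $\psi$ between them is at most $C\theta_r$. If $X>0$, the projection of $a$ to their plane lies in a sector of angle $\psi$, and $X$ is at most $\psi$ times the length of that projection. Length and direction are independent. This proves the upper bounds.

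For the lower bounds, let $Y_s=\langle a,y_s\rangle$, $Z_0=Y_1$, and $Z_s=(Y_{s+1}-Y_s)/\theta_s$ for $1\le s\le r$. By Lemma 2, the covariance matrix of $(Z_0,\dots,Z_r)$ has a Cholesky factor with rows of unit length and determinant in $[c^r,1]$. The squared singular values of this factor sum to $r+1$. So the product of the largest $r$ singular values is at most $(1+1/r)^{r/2}<2$, and the smallest one is at least $c^r/2$. Consequently, the density of $(Z_0,\dots,Z_r)$ is at least $C^{-r}$ on the cube $[-\lambda,\lambda]^{r+1}$, where $\lambda=c^r/(2r+2)$.

If all $Z_s$ lie in $[-\lambda,0]$, then $a\in\mathcal K_{r+1}$. This gives the bound on $\omega_{r+1}$.

Now consider the event that $Z_1,\dots,Z_r\in[\lambda/(2r),\lambda/r]$ and $Y_r\in[-\theta_r\lambda/(4r),0]$. Given $Z_1,\dots,Z_r$, the last condition puts $Z_0$ in an interval of length $\theta_r\lambda/(4r)$. This interval lies in $[-\lambda,0]$ because every $\theta_s\le1$. So the event has probability at least $C^{-r^2}\theta_r$. On it, $Y_1\le\dots\le Y_r\le0$ and $X\ge\theta_r\lambda/(4r)$. The lower bound on $\mathbb EX^2$ follows. ∎

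**Theorem 1.** *For Gaussian NNLS, w.h.p. $T_0=\log_{3/2}\ln\nu+O(1)$, and $f(x_r)-f(x_*)=\exp(-\Theta((3/2)^r))$ for all $r\le T_0-3$.*

*Proof.* Let $\mathcal F_r$ be generated by $S_1,\dots,S_r$ and the columns outside $S_r$. It determines $y_1,\dots,y_r$. Given these columns, the only condition that the history imposes on a column in $S_r$ is membership in $\mathcal K_r$. Hence, given $\mathcal F_r$, the columns in $S_r$, multiplied by $\sqrt\nu$, are independent standard Gaussian vectors conditioned to lie in $\mathcal K_r$.

In particular, given $\mathcal F_r$, the size $|S_{r+1}|$ is binomial with parameters $|S_r|$ and $\omega_{r+1}/\omega_r$. For $D_r=|S_r|-\nu\omega_r$, this gives $D_1=0$ and $\mathbb ED_{r+1}^2\le\mathbb ED_r^2+\nu$.

Let $R=\lceil3\ln\ln\nu\rceil$, so that $C^{R^2}=\nu^{o(1)}$. Call $r\le R$ *regular* if the hypotheses of Lemma 2 hold and $|D_{r+1}|\le\nu^{2/3}$. Regularity is determined by $\mathcal F_{r+1}$. W.h.p., $[A\ \ b]$ is well conditioned and every $r\le\min\{R,T-1\}$ is regular.

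If $r$ is regular, then $|S_{r+1}|/\omega_{r+1}=(1+o(1))\nu$ by Lemma 3. So, conditionally on $\mathcal F_{r+1}$,
$$\mathbb E\gamma_{r+1}^2=(1+o(1))\,\mathbb EX^2,\qquad \operatorname{Var}\gamma_{r+1}^2\le2\,\mathbb EX^4/\nu,\qquad\mathbb E|E_{r+1}|\le C\nu\theta_r. \tag{3}$$
By Chebyshev's inequality, $\gamma_{r+1}^2$ is within a factor 2 of its mean except with probability $\nu^{o(1)}/(\nu\theta_r)$.

Let $r_0$ be the first $r$ with $\theta_r<\nu^{-0.9}$. By a union bound and Lemmas 2 and 3, w.h.p.
$$C^{-r^2}\theta_r^{3/2}\le\theta_{r+1}\le C\theta_r^{3/2}\qquad\text{for all } r<r_0\text{ with } r\le R. \tag{4}$$

Since $\gamma_1^2\to1/2$ in probability, w.h.p. $\theta_1\ge c$. The series $\sum r^2(2/3)^r$ converges, so the left inequality in (4) gives $\ln(1/\theta_r)\le C(3/2)^r$ for $r\le\min\{r_0,R\}$. In the other direction, $\sum\theta_r^2\le1$ implies that $C^2\theta_r\le1/e$ for some $r=O(1)$, where $C$ is the constant in (4). From then on, $C^2\theta_{r+1}\le(C^2\theta_r)^{3/2}$. Together these bounds show that $r_0=\log_{3/2}\ln\nu+O(1)$, which is less than $R-2$.

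Clearly $T\ge r_0$. If the run continues past $r_0$, then (3) and Markov's inequality give $\theta_{r_0+1}\le\nu^{-1.2}$ w.h.p. The last bound in (3) then gives $E_{r_0+2}=\emptyset$ w.h.p. Hence $r_0\le T\le r_0+2$.

Finally, $\theta_r^2/2\le f(x_r)-f(x_*)\le\gamma_r\|x_*-x_r\|$. By strong convexity and Lemma 2, the gap is $\Theta(\theta_r^2)$. It is also at most $1/2$. The statement about the gap follows. ∎

### 3.2 Arbitrary starts

The first phase of SolveNNQ produces a starting set that depends on $A$, so the conditioning above does not apply to it. We instead identify two properties of the instance that force superlinear convergence from every start.

Let $P=\operatorname{supp}(x_*)$ and $N=[\nu]\setminus P$. Let $G=(A_P^tA_P)^{-1}$ and $\tau=\operatorname{tr}G/|P|$. Define the $|P|\times\nu$ matrix
$$L=[\,G-\tau I\quad -GA_P^tA_N\,].$$

**Lemma 4.** *The following hold w.h.p.*

*(i) For every $k$, every submatrix of $L$ with at most $k$ rows and $k$ columns has norm at most $C(k/\nu)^{1/3}$.*

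*(ii) Every coordinate of $x_*+v_*$ is at least $\nu^{-2}$. Any $k\ge\sqrt\nu$ of its coordinates have norm at least $c(k/\nu)^{3/2}$.*

*Proof.* For a fixed set $P$, define $L$ as above, and let $x^P=GA_P^tb$ and $v^P=A_N^t(A_Px^P-b)$. Almost surely, $P=\operatorname{supp}(x_*)$ if and only if all $\nu$ coordinates of $(x^P,v^P)$ are positive. Read (ii) as a statement about their absolute values. Negating one column of $A$ negates exactly one of these coordinates and preserves (i) and (ii). Therefore, the failure probability in the lemma equals the average of the failure probabilities of the $2^\nu$ fixed sets. It suffices to treat a fixed $P$ with $\nu/3\le|P|\le2\nu/3$, and we may assume that $A_P$ is well conditioned.

The law of $G$ is invariant under orthogonal conjugation. By concentration on the sphere [17, Chapter 5] and polarization, fixed unit vectors $u,w$ satisfy $|u^t(G-\tau I)w|\le t$ except with probability $Ce^{-c\nu t^2}$. The same holds for $u^tGA_P^tA_Nw$, since given $A_P$ it is a centered Gaussian of variance $O(1/\nu)$. Take $t=C(k/\nu)^{1/3}$. A union bound over supports and $\frac14$-nets involves at most $(9e\nu/k)^{2k}$ pairs $u,w$ for each $k$, and it proves (i).

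The vector $A_Px^P$ is the projection of $b$ to a uniformly random subspace, so w.h.p. its squared norm is $(1+o(1))|P|/m$. Thus $x^P$ and $v^P$ have norm $\Theta(1)$ w.h.p. Both have rotation invariant laws, so each is a standard Gaussian vector times a scalar of order $\nu^{-1/2}$. Among $\nu$ independent standard Gaussians, w.h.p. none has absolute value below $\nu^{-5/4}$. By the Chernoff bound, w.h.p. at most $k/2$ have absolute value below $k/(4\nu)$, for every $k\ge\sqrt\nu$. This proves (ii). ∎

**Theorem 2.** *For Gaussian NNLS, w.h.p. $T_{\max}=\Theta(\log\log\nu)$.*

*Proof.* The lower bound follows from Theorem 1. Assume that $A$ is well conditioned and satisfies Lemma 4, and take any $S_1$. Let $h_r=\|(x_*)_{M_r}\|$, $u=x_*-x_r$, and $g=Qu=v_*-v_r$. By Lemma 1(iii), $\|u\|+\|g\|\le Ch_r$.

Let $J$ be the symmetric difference of $P$ and $\operatorname{supp}(x_r)$. By (1), $x_*+v_*$ equals $u$ on $J\cap P$ and equals $g$ on $J\cap N$. Lemma 4(ii) therefore gives $|J|\le\max\{\sqrt\nu,\,C\nu h_r^{2/3}\}$.

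The vector $w=((g)_P,(u)_N)$ is supported on $J$. Solving $g=Qu$ for $(u)_P$ gives
$$(u)_P=\tau(g)_P+Lw.$$
Every $i\in M_{r+1}$ lies in $J\cap P$ and satisfies $(g)_i=-(v_r)_i\le0$. Hence $0<(x_*)_i=(u)_i\le(Lw)_i$. By Lemma 4(i),
$$h_{r+1}\le Ch_r\max\{\nu^{-1/6},\,h_r^{2/9}\}.$$
As $h_1\le C$, Lemma 1(i) brings $h_r$ below any given constant in $O(1)$ iterations. After that, $h_{r+1}\le h_r\max\{\nu^{-1/7},h_r^{1/5}\}$. So $h_r<\nu^{-2}$ for some $r=O(\log\log\nu)$, and then $M_r=\emptyset$ by Lemma 4(ii). ∎

## 4 Analysis for local problems

In this section, we show that a long run on a local problem forces a cluster of tiny positive coordinates in $x_*$. Noise makes such a cluster much less likely than a single tiny coordinate.

Join $i$ and $j$ when $Q_{ij}\ne0$, and let $\mathcal B(i,R)$ be the ball of radius $R$ around $i$ in this graph.

**Definition 1.** A problem with at most $\nu$ variables, a fixed matrix $Q$, and a random vector $q$ is *local* if, after scaling $f$ by a constant, the following hold for some constants $\kappa,C,D$:

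- $I\preceq Q\preceq\kappa I$.
- $|\mathcal B(i,R)|\le CR^D$ for all $i$ and all $R\ge1$.
- $\mathbb E\exp(|(q)_i|/C)\le2$ for all $i$.

**Definition 2.** Let $\alpha\in(0,1]$ be a constant. A local problem is *$\alpha$-dispersed* if, for all $i$, all $t\ge C$, and all $1\le k\le\ln\nu$,
$$\Pr\big[\mathcal B(i,t^4)\text{ contains at least $k$ indices $j$ with }0<(x_*)_j\le e^{-t}\big]\le e^{-\alpha kt}.$$

By a union bound over at most $(Ct^{4D})^k$ subsets, a local problem is $\frac12$-dispersed whenever
$$\Pr\big[(x_*)_J\in(0,\varepsilon]^k\big]\le(C\varepsilon)^k\qquad\text{for all $\varepsilon>0$ and all $J$ with } |J|=k\le\ln\nu. \tag{5}$$

**Lemma 5.** *If $I\preceq Q\preceq\kappa I$ and the coordinates of $q$ are independent with bounded densities, then (5) holds.*

*Proof.* Condition on the coordinates of $q$ outside $J$. Take two values of $q$ whose optima are positive on $J$, and let $\Delta q$ and $\Delta x$ be the differences. On $J$ we have $\Delta q=Q\Delta x$, so $\|\Delta q\|\le\kappa\|\Delta x\|$. By (1),
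$$\|\Delta x\|^2\le\langle\Delta q,\Delta x\rangle\le\|\Delta q\|\,\|(\Delta x)_J\|.$$
Hence $\|\Delta q\|\le\kappa^2\|(\Delta x)_J\|$. The values of $(q)_J$ in the event (5) thus form a $\kappa^2$-Lipschitz image of a subset of $(0,\varepsilon]^k$. This image has volume at most $(\kappa^2\varepsilon)^k$. ∎

**Theorem 3.** *For a local, $\alpha$-dispersed problem, w.h.p. $T_{\max}\le11\kappa^{1/4}\sqrt{(\ln\nu)/\alpha}$. Moreover, for $C\le r\le\ln\nu$,*
$$\mathbb E\Big[\max_{S_1}\big(f(x_r)-f(x_*)\big)\Big]\le C\nu\exp\Big(-\frac{\alpha r^2}{100\sqrt\kappa}\Big).$$

*Proof.* The run splits over the connected components of the graph, so we work in the component of a given index $i$. Let $W_i$ be the diagonal matrix with entries $e^{-\eta\operatorname{dist}(i,j)}$. Every row and column of $W_iQW_i^{-1}-Q$ has $O(1)$ non-zero entries, each of magnitude at most $\kappa(e^\eta-1)$. For a small constant $\eta>0$, Lemma 1 therefore applies to both $W_i$ and $W_i^{1/2}$.

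Let $B_i=\|W_i^{1/2}x_*\|$. By Lemma 1(iv), $B_i\le2\sum_je^{-\eta\operatorname{dist}(i,j)/2}|(q)_j|$. The coefficients have a bounded sum, so Jensen's inequality gives $\mathbb Ee^{B_i/C}\le2$.

Let $r$ exceed a large constant, and put $t=r/(25\sqrt\kappa)$. We claim that if $i\in M_r$ for some $S_1$, then one of the following events occurs:

- (a) $0<(x_*)_i\le e^{-r^2}$.
- (b) $B_j>r^3$ for some $j\in\mathcal B(i,r^3)$.
- (c) $\mathcal B(i,r^3)$ contains at least $\lceil r/2\rceil$ indices $j$ with $0<(x_*)_j\le e^{-t}$.

Suppose that $i\in M_r$ and that (a) and (b) fail. Apply Lemma 1 with $W_i$. For every $s\le r$ we have $i\in M_s$, so $h_s>e^{-r^2}$. By Lemma 1(i), the squared norm of $W_ix_*$ on $M_s\setminus M_{s+1}$ exceeds $e^{-2r^2}/(16\kappa)$. Its squared norm outside $\mathcal B(i,r^3)$ is at most $e^{-\eta r^3}B_i^2$, which is smaller. So $M_s\setminus M_{s+1}$ contains an index $j_s\in\mathcal B(i,r^3)$, and these indices are distinct.

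For $s\ge r/2$, Lemma 1(ii) with $W_{j_s}$ gives
$$(x_*)_{j_s}\le10\kappa e^{-(s-1)/(12\sqrt\kappa)}r^3\le e^{-t}.$$
Thus (c) holds, which proves the claim.

Event (a) has probability at most $e^{-\alpha r^2}$, and (b) has probability at most $Cr^{3D}e^{-r^3/C}$. As $r^3\le t^4$, event (c) has probability at most $e^{-\alpha r^2/(50\sqrt\kappa)}$. So their union has probability at most $3e^{-\alpha r^2/(50\sqrt\kappa)}$. Summing over $i$ proves the bound on $T_{\max}$.

By Lemma 1(iii), the gap is at most $4\kappa\sum_{i\in M_r}(x_*)_i^2$. Since $\mathbb E(x_*)_i^4\le\mathbb EB_i^4\le C$, the Cauchy–Schwarz inequality gives the bound on the expected gap. ∎

## 5 Analysis for image deblurring and ZHLG

Lemma 5 does not apply to these two problems. In deblurring, $q=A^tb$ and $A$ may be singular. In ZHLG, the coordinates of $q$ are quadratic functions of shared point coordinates.

### 5.1 Image deblurring

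Here $Q=A^tA+\rho I$, and the problem is local with $D=2$.

**Lemma 6.** *Noisy deblurring satisfies (5) for large $\nu$.*

*Proof.* We first show that $\det(A_J^tA_J)\ge c^k$. Let $w$ be the radius of the window, rounded up. As $k\le\ln\nu$, some $2w$ consecutive rows and some $2w$ consecutive columns of the image avoid $J$. These two bands split $J$ into four groups. By symmetry, assume that the group whose two coordinates are both below the bands is non-empty.

Choose a linear functional with positive coefficients that is injective on $\mathbb Z^2$. Let $j$ maximize it over this group, and let $o$ maximize it over $\mathcal W$. The coordinates of $o$ lie in $[0,w]$. So $j+o$ is a pixel, and its window meets no other group. Every point of that window other than $j$ has a larger functional value than $j$. Hence row $j+o$ of $A_J$ has its only non-zero entry in column $j$. Removing $j$ and repeating yields a triangular $k\times k$ submatrix of $A_J$ with diagonal entries at least $c$. The Cauchy–Binet formula gives the determinant bound.

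Let $V$ be the column space of $A_J$, and let $\Pi$ be the orthogonal projection to $V$. Condition on $b-\Pi b$. With $y=b-Ax_*$, the KKT conditions say that $\rho x_*=(A^ty)_+$. For two values of $b$, the differences satisfy $\Delta b=\Delta y+A\Delta x$, so
$$\langle\Delta b,\Delta y\rangle\ge\|\Delta y\|^2+\rho\|\Delta x\|^2\ge c\|\Delta b\|^2.$$
As $\Delta b\in V$, it follows that $\|\Delta b\|\le C\|\Pi\Delta y\|$.

On the event in (5), $A_J^t\Pi y\in(0,\rho\varepsilon]^k$. By the determinant bound, this confines $\Pi y$ to a subset of $V$ of volume at most $(C\varepsilon)^k$. The same then holds for $\Pi b$, whose Gaussian density on $V$ is at most $C^k$. ∎

### 5.2 ZHLG

Here $Q=\mu U^tU+\rho I$ and $(q)_i=2\mu-(\ell)_i$. Since $Q$ has non-negative entries, an edge with $(q)_i<0$ has a positive multiplier at every $x\ge0$ and plays no part in any run. We may therefore delete all edges that are longer than $\sqrt{2\mu d}+2\sigma\sqrt d$ before the perturbation. The remaining graph has bounded degree and $O(n)$ edges, and the problem is local with $D=d$.

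Let $s=x_*-v_*/\rho$ and $y=\mu(1_n-Ux_*)$. Then $x_*=s_+$ and $\rho s=U^ty-\ell$. The coordinates of $x_*$ are at most $2\mu/\rho$. For an edge set $P$ with diagonal indicator matrix $I_P$, define
$$K_P=\tfrac\rho\mu I+UI_PU^t,\qquad y^P=K_P^{-1}(\rho1_n+UI_P\ell),\qquad s^P=(U^ty^P-\ell)/\rho.$$
Substitution gives
$$K_P(y^P-y)=\rho U(x_*-I_Ps). \tag{6}$$

Call edges $i_1,\dots,i_k$ *separated* if their pairwise distances exceed a sufficiently large constant. For such edges, choose an endpoint $a_l$ of each $i_l$. Let $\xi\in[-\sigma,\sigma]^k$ list the first coordinates of the displacements of these endpoints.

**Lemma 7.** *(i) If $P=\operatorname{supp}(x_*)\cap B$ for an edge set $B\supseteq\mathcal B(i,R)$, then $|(s^P-s)_i|\le Ce^{-cR}$.*

*(ii) Fix $P$, separated edges $i_1,\dots,i_k$, and all randomness except $\xi$. The probability that $|(s^P)_{i_l}|\le\varepsilon$ for all $l$ is at most $(C\varepsilon^{1/4})^k$.*

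*Proof.* Let $g_a$ be column $a$ of $K_P^{-1}$. Let $\omega=\Delta/(\Delta+\rho/\mu)<1$, where $\Delta$ bounds the degrees. For $a'\ne a$, row $a'$ of $K_P$ shows that $|(g_a)_{a'}|$ is at most $\omega$ times the largest magnitude of $g_a$ at a neighbor of $a'$. The eigenvalues of $K_P$ lie in $[\rho/\mu,\rho/\mu+2\Delta]$. Hence
$$|(g_a)_{a'}|\le\omega^{\operatorname{dist}(a,a')}(g_a)_a,\qquad c\le(g_a)_a\le C. \tag{7}$$

In (i), the vector $x_*-I_Ps$ has bounded coordinates and vanishes on $B$. So (i) follows from (6), (7), and the polynomial growth of balls.

Consider (ii). No edge joins two of the points $a_l$. Thus $\ell$ is an affine function of $\xi$ plus $\frac1d\sum_l(\xi)_l^2U^te_{a_l}$, where $e_a$ is the unit vector of vertex $a$. Since $K_P^{-1}UI_PU^t-I=-\frac\rho\mu K_P^{-1}$, the vector $F(\xi)=((s^P)_{i_l})_{l\le k}$ has the form
$$F(\xi)=-\tfrac1{\mu d}\,\Gamma\,\big((\xi)_1^2,\dots,(\xi)_k^2\big)^t+\text{affine},\qquad\Gamma_{ll'}=(U^tg_{a_{l'}})_{i_l}.$$
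By (7), the diagonal entries of $\Gamma$ are at least $(1-\omega)c$. Separation makes the sum of the off-diagonal magnitudes in each column at most half of this. By Gershgorin's theorem, $|\det\Gamma|\ge c^k$.

Let $\Xi$ be the set of $\xi$ with $\|F(\xi)\|_\infty\le\varepsilon$. For a fixed $h$, the map $\xi\mapsto F(\xi+h)-F(\xi)$ is affine, and its determinant has magnitude at least $c^k\prod_l|(h)_l|$. Therefore
$$\operatorname{vol}\big(\Xi\cap(\Xi-h)\big)\le\min\Big\{(2\sigma)^k,\ \frac{(C\varepsilon)^k}{\prod_l|(h)_l|}\Big\}\le\frac{(C\sqrt\varepsilon)^k}{\prod_l|(h)_l|^{1/2}}.$$
Integrating over $h\in[-2\sigma,2\sigma]^k$ gives $\operatorname{vol}(\Xi)^2\le(C\sqrt\varepsilon)^k$. ∎

There are too many sets $P$ for a direct union bound. We find a scale at which only a few of them matter.

**Lemma 8.** *Perturbed ZHLG is $\alpha$-dispersed for some constant $\alpha>0$.*

*Proof.* Fix an edge $i$ and a large $t$. For $0\le j\le8d+1$, let $\varepsilon_j=\exp(-t/8^j)$ and $B_j=\mathcal B(i,(j+1)t^4)$. Let $n_j$ count the edges of $B_j$ at which $|s|\le\varepsilon_j$. The counts $n_j$ are non-decreasing and at most $Ct^{4d}$.

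Suppose that $n_0\ge k_0\ge1$. Then $n_{j+1}\le\sqrt t\,n_j$ for some $j\le8d$, because otherwise $n_{8d+1}>t^{4d+1/2}$. Among the edges counted by $n_j$, we can greedily choose $k\ge n_j/C$ separated edges $i_1,\dots,i_k$. Then $k\ge k_0/C$, and
$$|(s)_{i_l}|\le\varepsilon_j\ \text{ for all } l,\qquad n_{j+1}\le Ck\sqrt t. \tag{8}$$

We bound the probability of (8) for fixed $j$, $k$, and $i_1,\dots,i_k$. Condition on everything except $\xi$. By strong convexity, $s$ is a $C$-Lipschitz function of $\xi$. Cut $[-\sigma,\sigma]^k$ into at most $(C\sqrt k/\varepsilon_{j+1})^k$ cubes, in each of which every coordinate of $s$ varies by at most $\varepsilon_{j+1}$.

In a cube that meets the event (8), the sign of $s$ is constant at all but $Ck\sqrt t$ edges of $B_{j+1}$. So $P=\operatorname{supp}(x_*)\cap B_{j+1}$ takes at most $2^{Ck\sqrt t}$ values in that cube. By Lemma 7(i) with $R=t^4$, (8) implies that $|(s^P)_{i_l}|\le2\varepsilon_j$ for all $l$. Since $\varepsilon_j^{1/4}=\varepsilon_{j+1}^2$, Lemma 7(ii) bounds the probability of (8) by
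$$\big(C\sqrt k\,2^{C\sqrt t}\,\varepsilon_{j+1}\big)^k.$$

We have $k\le Ct^{4d}$, there are at most $(Ct^{4d})^k$ choices of the edges, and $\varepsilon_{j+1}\le\exp(-t/8^{8d+1})$. Summing over the edges, over $j$, and over $k\ge\max\{1,k_0/C\}$ gives $\Pr[n_0\ge k_0]\le e^{-\alpha k_0t}$ for large $t$. ∎

**Theorem 4.** *W.h.p., $T_{\max}=O(\sqrt{\log\nu})$ for noisy deblurring and $T_{\max}=O(\sqrt{\log n})$ for perturbed ZHLG. In both problems, the expected gap per pixel or per point after $r$ iterations is $e^{-\Omega(r^2)}$ for $C\le r\le\ln\nu$.*

*Proof.* Combine Theorem 3 with Lemmas 6 and 8. For ZHLG, take $\nu=\Theta(n)$ to be an upper bound on the number of remaining edges. ∎

In both problems $Q$ has non-negative entries. So $T_0\le2$, at the price of freeing every variable that could be positive at once. The relevant quantity for SolveNNQ is $T_{\max}$, because its monotone phase inherits a non-trivial start.

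## 6 Lower bounds

For $\theta\in(0,1)$, let $Q_\theta$ be the tridiagonal matrix with $\theta+1/\theta$ on the diagonal and $-1$ next to it. Its condition number is at most $((1+\theta)/(1-\theta))^2$. Let $\varphi_j=\theta^{-j}-\theta^j$.

**Lemma 9.** *Let $Q=Q_\theta$, $S_1=[\nu]$, and $\gamma>0$. Suppose that $2r$ consecutive indices, relabelled $1,\dots,2r$, satisfy*
$$(q)_1\ge\gamma,\qquad-\frac{\gamma\varphi_1\theta^j}{2r}\le(q)_j\le0\ \ (2\le j\le r),\qquad(q)_j\le0\ \ (r<j\le2r).$$
*Then the index $r$ belongs to $M_r$, and $(x_*)_r\ge\gamma\varphi_1\theta^{r+1}/2$.*

*Proof.* We have $Qx_*\ge q$, $\varphi_0=0$, and $\varphi_{j-1}+\varphi_{j+1}=(\theta+1/\theta)\varphi_j$. As $x_*\ge0$,
$$\varphi_{r+1}(x_*)_r\ge\sum_{j=1}^r\varphi_j(Qx_*)_j\ge\sum_{j=1}^r\varphi_j(q)_j\ge\gamma\varphi_1/2.$$
An index with $(q)_j\le0$ can enter $E_s$ only if one of its neighbors is outside $S_s$. By induction, $S_s$ contains every $j$ with $s\le j\le2r+1-s$. In particular, $r\in S_r$. ∎

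**Theorem 5.** *(i) For every constant $\kappa\ge2$, there is a local problem with condition number at most $\kappa$ and independent $(q)_i$, uniform in $[-1,1]$, such that w.h.p. $T_0\ge0.8\,\kappa^{1/4}\sqrt{\ln\nu}$. Its expected gap is at least $\nu e^{-2r^2/\sqrt\kappa}$ for $C\le r\le\ln\nu$.*

*(ii) For all $\mu,\rho>0$ and all sufficiently small $\sigma$, there are perturbed ZHLG instances with $d=1$ such that w.h.p. $T_{\max}=\Omega(\sqrt{\log n})$.*

*(iii) Suppose that $I\preceq Q\preceq\kappa I$ for a constant $\kappa$, and that the $(q)_i$ are independent and bounded, with bounded densities. Then w.h.p. $T_{\max}=O(\log\nu)$. Some such problems, with $\kappa=3$ and $O(1)$ non-zero entries per row, always have $T_0=\Omega(\log\nu)$.*

*Proof.* (i) Take $Q_\theta$ with $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $\ln(1/\theta)\le2.5/\sqrt\kappa$. With $\gamma=1/2$, a given window satisfies Lemma 9 with probability at least
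$$\exp\big(-1.25\,r^2/\sqrt\kappa-O(r\log r)\big).$$
There are $\lfloor\nu/(2r)\rfloor$ independent windows. For $r=\lceil0.8\,\kappa^{1/4}\sqrt{\ln\nu}\rceil$, each succeeds with probability at least $\nu^{-0.8-o(1)}$, so w.h.p. $T_0>r$. The bound on the gap follows from Lemma 9 and $f(x_r)-f(x_*)\ge c\|(x_*)_{M_r}\|^2$.

(ii) Divide $f$ by $\mu$, and let $g=2+\rho/\mu$. Place an even number of points on a line. The gaps alternate between *short* ones of length $\sqrt\mu$ and *long* ones of length $\sqrt{\mu(2-2/g)}$, beginning and ending with a short one. For small $\sigma$, only consecutive points give relevant edges. On these edges, $Q$ has $g$ on the diagonal and $1$ next to it. Before the perturbation, $q$ equals $1$ on short gaps and $2/g$ on long gaps. Start with exactly the short gaps free.

Ignore the sign constraints on the short gaps and eliminate their variables. After multiplication by $g$, the problem on the long gaps has the matrix $Q_\theta$ with $\theta+1/\theta=g^2-2$. Its linear term is
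$$(\hat q)_j=g(q)_j-(q)_{j^-}-(q)_{j^+},$$
where $j^-$ and $j^+$ are the adjacent short gaps. This term is zero before the perturbation and $O(\sigma)$ after it. In every iterate of the reduced problem, the largest coordinate is at most $\|\hat q\|_\infty/(g^2-4)$ by (1). So the eliminated variables are positive when $\sigma$ is small, and the two runs coincide.

Consider $2r$ consecutive long gaps with their adjacent short gaps. Map the displacements of these $4r+2$ points to the first displacement, the short gap lengths, and $\hat q$. This map is injective and has Jacobian at most $C^r$. Its image contains a cube of radius $c/r$ around the unperturbed value. Hence, with $\gamma$ a small multiple of $1/r$, the window satisfies Lemma 9 with probability $e^{-O(r^2)}$. There are $\Omega(n/r)$ windows on disjoint sets of points, so w.h.p. one succeeds for some $r=\Omega(\sqrt{\log n})$.

(iii) By Lemma 5, w.h.p. every positive coordinate of $x_*$ exceeds $\nu^{-2}$. The upper bound then follows from Lemma 1(i) and (iv) with $W=I$.

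For the lower bound, take a complete 256-ary tree. Its adjacency matrix $Z$ has norm at most 32, so $Q=2I-Z/32$ has its spectrum in $[1,3]$. Let $(q)_i$ be uniform in $[2,4]$ at the leaves and uniform in $[-4,-2]$ elsewhere. From $Qx_*\ge q$, induction from the leaves gives $(x_*)_i\ge1$ at every node. An internal node can be freed only after one of its neighbors. Thus $T_0$ exceeds the height of the tree. ∎

## 7 Conclusion

On random data, the monotone rule converges with order exactly $3/2$ for dense Gaussian NNLS and at the rate $e^{-\Theta(r^2)}$ for the worst local problems. The corresponding iteration counts are $\Theta(\log\log\nu)$ and $\Theta(\sqrt{\log\nu})$, against $\Theta(\log\nu)$ for the worst well conditioned matrices.

These bounds are asymptotic, and they count solver calls without limiting the size of each subproblem. They do not cover the DKSG graph of [6], deblurring without regularization, or ZHLG with growing point density. It also remains open whether Theorem 1 holds when $b$ is a noisy image of a planted vector under $A$.

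## References

1. I. Adler and N. Megiddo. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *J. ACM* 32, 1985.
2. R. Chandrasekaran. A special case of the complementary pivot problem. *Opsearch* 7, 1970.
3. S.-W. Cheng and M. T. Wong. On non-negative quadratic programming in geometric optimization. arXiv:2207.07839.
4. J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.
5. K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* 135, 2006.
6. S. Daitch, J. Kelner and D. Spielman. Fitting a graph to vector data. *ICML*, 2009.
7. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
8. Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.
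9. S. Fujishige, T. Kitahara and L. Végh. An update-and-stabilize framework for the minimum-norm-point problem. arXiv:2211.02560.
10. M. Hintermüller, K. Ito and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* 13, 2002.
11. C. Lawson and R. Hanson. *Solving Least Squares Problems*. Prentice-Hall, 1974.
12. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
13. J. Nutini, M. Schmidt and W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? arXiv:1712.03577.
14. I. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622.
15. M. Santos and J. Rust. Convergence properties of policy iteration. *SIAM J. Control Optim.* 42, 2004.
16. D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.
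17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
18. Y.-M. Zhang, K. Huang, X. Hou and C.-L. Liu. Learning locality preserving graph from data. *IEEE Trans. Cybernetics* 44, 2014.
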